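\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\lh}{\hat\ell}
\newcommand{\ls}{\ell^{\sharp}}

\title{One noise function for all increasing losses: rigidity of geo-indistinguishability and a tight factor of two on the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user of a location-based service can protect her position by adding random noise to it, and $\ell$-privacy specifies how much the result may reveal at every distance. The best noise may depend on how the service is affected by errors. ElSalamouny and Gambs showed that under $\epsilon$-geo-indistinguishability it does not: planar Laplace noise is optimal for all increasing loss functions at once. We determine how far this property extends, for nondecreasing $\ell$ that are finite near zero. On any connected open region, we prove that one noise function is optimal for all increasing losses \emph{only if} the $\ell$-private noises are exactly the $\epsilon$-geo-indistinguishable ones for some $\epsilon$. We then show that a bounded relaxation of privacy restores the property. On the plane and on disks, whenever $\ell$-private noise exists, one circular noise function is at least as accurate as every $\ell$-private noise for every increasing loss, and it satisfies $\ls$-privacy with $\ls(d)=\sup_{0\le x\le d}(\ell(x)+\ell(d-x))\le 2\ell(d)$. For linear $\ell$ this costs nothing. In general the factor two cannot be lowered: for $(D,\epsilon)$-location privacy on the plane, the least budget that such a noise can have is $2\epsilon-O(1)$.
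\end{abstract}

\section{Introduction}

A position reported by a phone is often used by several location-based services, which react differently to errors. A search for nearby shops degrades gradually with the distance between the real and the reported position. A weather forecast is unaffected until this distance passes a threshold. When the position is obfuscated by random noise, each service therefore has its own \emph{loss function}. Drawing separate noise for each service reveals more with every report, and the loss functions may be unknown when the report is made. One would like a single noise function that serves them all.

The privacy requirement can be described by a function $\ell$ that bounds the distinguishability of two locations in terms of their distance. This is the notion of $\ell$-privacy \cite{EG16}. The choice $\ell(d)=\epsilon d$ gives $\epsilon$-geo-indistinguishability \cite{ABCP13}. The choice $\ell(d)=\epsilon$ up to a distance $D$, with no constraint beyond it, gives $(D,\epsilon)$-location privacy. For additive noise, the latter is the usual constraint of $\epsilon$-differential privacy \cite{DMNS06} with sensitivity $D$.

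ElSalamouny and Gambs \cite{EG18} proved that geo-indistinguishability has the desired property: the planar Laplace function minimizes the expected value of every increasing loss among all private noise functions. They proposed to look next for the optimal noise under other instances of $\ell$-privacy, naming $(D,\epsilon)$-location privacy and the other $D$-restricted distinguishability functions. For $(D,\epsilon)$-location privacy the optimum for a given loss is now known to be a staircase function \cite{KSW25}, whose step is tuned to that loss.

This leaves two questions. For which $\ell$ is there an optimum that does not depend on the loss? When there is none, how much privacy must be given up so that one noise function matches all the loss-specific optima? We answer the first question on connected regions, and give an answer to the second on the plane that is tight in the worst case over $\ell$. Throughout, $\ell$ is nondecreasing and finite near zero, and losses are increasing functions of the noise magnitude.

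\paragraph{Main contributions.}
\begin{itemize}
\item We prove a converse of the optimality theorem of \cite{EG18}. On a connected open region, a loss-independent optimum exists if and only if $\ell$-privacy coincides, for additive noise, with $\epsilon$-geo-indistinguishability for some $\epsilon$ (Theorem~\ref{thm:rigid}). We assume no continuity of $\ell$, and no symmetry of the region or of the noise.

\item For every $\ell$ that admits a private noise on the plane, we construct one circular noise function that is at least as accurate as every $\ell$-private noise for every loss (Theorem~\ref{thm:dom}). It satisfies $\ls$-privacy, where
\begin{equation}\label{eq:sharp}
\ls(d)=\sup_{0\le x\le d}\bigl(\ell(x)+\ell(d-x)\bigr)\le 2\ell(d).
\end{equation}
Since $\ls=\ell$ for linear $\ell$, this generalizes the optimality of the planar Laplace function. The same noise also matches the worst-case loss of every $\ell$-private mechanism on the plane, additive or not (Corollary~\ref{cor:nonsym}).

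\item We show that the factor two is the best possible. For $(D,\epsilon)$-location privacy on the plane, a budget of $2\epsilon$ suffices and $2\epsilon-O(1)$ is necessary. Moreover, for every $c<2$ there are two power losses that no noise of budget $c\epsilon$ can serve together within a bounded factor as $\epsilon$ grows (Theorem~\ref{thm:lower}). The bounds $2\epsilon$ and $2\epsilon-O(1)$ also hold for additive noise under differential privacy in any fixed dimension, when sensitivity and error are measured in the same norm (Corollary~\ref{cor:dp}).
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:rigid} characterizes the instances that have a loss-independent optimum, and Section~\ref{sec:dom} constructs the noise function for $\ls$. Section~\ref{sec:case} treats $(D,\epsilon)$-location privacy and proves the lower bounds. Section~\ref{sec:concl} concludes.

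\section{Related work}\label{sec:related}

Planar Laplace noise was proposed by Andr\'es et al.\ \cite{ABCP13}. Koufogiannis, Han and Pappas \cite{KHP15} proved that it minimizes the mean squared error among additive geo-indistinguishable mechanisms, and \cite{EG18} proved its optimality for all increasing losses. We work in the framework of \cite{EG16,EG18}, and take from these papers the reduction to circular noise by averaging and the chaining of privacy constraints along a segment.

For differential privacy, staircase noise was found by Soria-Comas and Domingo-Ferrer \cite{SD13} and by Geng and Viswanath \cite{GV16}. The former compare noises by the probability they give to every neighborhood of zero, which is the order we use, and construct noises that cannot be improved in this order. The latter prove optimality on the line for a given loss. They compute different optimal steps for the absolute and the squared error, and suggest a heuristic step that does not depend on the loss. Optimality was extended to the $\ell_1$ plane in \cite{GKOV15}, and to all norms and dimensions by Kulesza, Suresh and Wang \cite{KSW25}. Thus the dependence on the loss was known for this particular $\ell$. To our knowledge, neither a characterization over all $\ell$ nor the budget needed to match all staircases at once was known.

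A different notion, \emph{universal optimality}, compares all mechanisms and lets each user remap the output according to her prior. It is achievable for counting queries \cite{GRS09} and on an interval \cite{FMM21}. It fails for sums and histograms \cite{BN10}, and has been studied for general metrics in \cite{FMPD22}. As in \cite{EG18}, we use neither priors nor remapping, and we say \emph{uniformly optimal} to keep the two notions apart.

Three general techniques enter our proofs. Comparing the maximizers of two related problems is the argument behind envelope theorems \cite{MS02}. Passing to a least concave majorant is known as ironing \cite{Mye81}. Corollary~\ref{cor:nonsym} uses the averaging argument of Hunt and Stein (see \cite{LR05}).

\section{Preliminaries}\label{sec:prelim}

We identify points and vectors of $\RR^2$. We write $B_t$ for the closed disk of radius $t$ around the origin, $\lambda$ for the Lebesgue measure, and $z_+=\max(z,0)$. A \emph{region} $\calx$ is a nonempty connected open set, possibly together with part of its boundary. Its set of displacements is $\calv_\calx=\{i-j: i,j\in\calx\}$.

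\subsection{$\ell$-privacy and symmetric mechanisms}

In this paper a \emph{distinguishability function} is a nondecreasing function $\ell:[0,\infty)\to[0,\infty]$ that satisfies $\ell(0)=0$ and is finite at some positive distance. It is \emph{$D$-restricted} if it is infinite beyond $D$. An inequality in which $\ell$ takes the value $\infty$ imposes no constraint.

A mechanism $\calk$ is a Markov kernel from $\calx$ to $\RR^2$. It satisfies $\ell$-privacy on $\calx$ if $\Pr[\calk(i)\in S]\le e^{\ell(|i-j|)}\Pr[\calk(j)\in S]$ for all $i,j\in\calx$ and all Borel sets $S$. It is \emph{symmetric} if it adds to its input a vector drawn from a fixed Borel probability measure $P$, its \emph{noise distribution}. In this case the privacy condition takes the following form \cite[Theorem~1]{EG18}.

\begin{definition}[$\ell$-private noise]
A noise distribution $P$ is $\ell$-private on $\calx$ if
\begin{equation}\label{eq:priv}
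P(V)\le e^{\ell(|u|)}P(V+u)\qquad\text{for all Borel sets $V$ and all $u\in\calv_\calx$.}
\end{equation}
\end{definition}

A density $f$ of $P$ is called a \emph{noise function}. In terms of $f$, Condition \eqref{eq:priv} says that for every $u\in\calv_\calx$,
\begin{equation}\label{eq:privf}
f(v)\le e^{\ell(|u|)}f(v+u)\qquad\text{for almost every $v$.}
\end{equation}
The noise function is \emph{circular}, with \emph{radial} $R$, if $f(v)=R(|v|)$. The planar Laplace function has the radial $R_\epsilon(r)=\frac{\epsilon^2}{2\pi}e^{-\epsilon r}$.

\subsection{Loss functions and uniform optimality}

A \emph{loss function} is a function $\loss:[0,\infty)\to[0,\infty)$ that is increasing, not necessarily strictly. The expected loss of $P$ is $\Psi(P,\loss)=\int\loss(|v|)\,dP(v)$.

\begin{definition}[Domination and uniform optimality]
A noise distribution $P$ dominates $Q$ if $\Psi(P,\loss)\le\Psi(Q,\loss)$ for every loss function $\loss$. It is uniformly optimal for $\ell$ on $\calx$ if it is $\ell$-private on $\calx$ and dominates every noise distribution that is $\ell$-private on $\calx$.
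\end{definition}

Domination is equivalent to $P(B_t)\ge Q(B_t)$ for all $t\ge0$. One direction follows by taking the indicator of $(t,\infty)$ as the loss. The other follows from $\Psi(P,\loss)=\int_0^\infty P(\loss(|v|)>c)\,dc$.

\subsection{Basic properties of private noise}

A displacement can be split into shorter ones, so we consider the \emph{subadditive hull}
\[
\lh(d)=\inf\{\ell(d_1)+\dots+\ell(d_k): k\ge1,\ d_i\ge0,\ d_1+\dots+d_k=d\}.
\]

\begin{lemma}[Basic properties]\label{lem:basic}
Let $\ell$ be a distinguishability function.
\begin{enumerate}
\item[(a)] For every region $\calx$ there is $M_0$ such that every $\ell$-private noise distribution on $\calx$ has a density bounded by $M_0$.
\item[(b)] The function $\lh$ is finite, nondecreasing, subadditive and at most $\ell$. On $\RR^2$, the $\ell$-private and the $\lh$-private noise distributions are the same.
\item[(c)] A circular noise function is $\ell$-private on $\RR^2$ if its radial satisfies
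\begin{equation}\label{eq:rad}
R(r)\le e^{\ell(|r-r'|)}R(r')
\end{equation}
for all $r,r'$ outside a countable set. Conversely, let $P$ be $\ell$-private on $\RR^2$ and let $\eta>0$. Then there is a circular noise distribution $P'$, whose radial is continuous and satisfies \eqref{eq:rad} everywhere, such that $|P'(B_t)-P(B_t)|\le\eta$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\delta>0$ with $B_\delta\subseteq\calv_\calx$ and $\ell(\delta)<\infty$. Integrating \eqref{eq:priv} over $u\in B_\delta$ and using $\int_{\RR^2}P(V+u)\,du=\lambda(V)$ gives $\pi\delta^2P(V)\le e^{\ell(\delta)}\lambda(V)$.

(b) Splitting $d$ into short pieces gives finiteness, shrinking all pieces gives monotonicity, and concatenating two splittings gives subadditivity. Taking $k=1$ gives $\lh\le\ell$. The last claim follows by applying \eqref{eq:priv} successively to the pieces of a vector $u$.

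(c) The first claim follows from $\bigl||v|-|v+u|\bigr|\le|u|$ and the monotonicity of $\ell$. For the converse, convolve the density of $P$ with a smooth probability density of small support. The result $g$ is continuous and satisfies \eqref{eq:privf} everywhere. If the support is small enough, $g$ is within $\eta$ of the original density in $L^1$. Let $R(r)$ be the average of $g(r\theta)$ over the unit vectors $\theta$. This preserves the mass of every $B_t$, and \eqref{eq:rad} holds because $|r\theta-r'\theta|=|r-r'|$.
\end{proof}

\section{Existence of uniformly optimal noise functions}\label{sec:rigid}

We now show that the example found in \cite{EG18} is the only one. The proof tests a uniformly optimal noise function $f$ against the pointwise maximum and minimum of $f$ and a translate of $f$, both of which satisfy the privacy constraints. These tests force $\log f$ to have the same slope almost everywhere.

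\begin{theorem}[Rigidity of geo-indistinguishability]\label{thm:rigid}
For every region $\calx$ and every distinguishability function $\ell$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a uniformly optimal noise distribution for $\ell$ on $\calx$.
\item[(ii)] There is $\epsilon\in(0,\infty)$ such that $\liminf_{d\to0}\ell(d)/d=\epsilon$ and $\ell(|u|)\ge\epsilon|u|$ for all $u\in\calv_\calx$.
\item[(iii)] There is $\epsilon\in(0,\infty)$ such that the $\ell$-private noise distributions on $\calx$ are exactly the $\epsilon$-geo-indistinguishable noise distributions on $\RR^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (ii). Every $\epsilon$-geo-indistinguishable noise is then $\ell$-private on $\calx$. Conversely, let $P$ be $\ell$-private on $\calx$, and choose $d_k\to0$ with $\ell(d_k)/d_k\to\epsilon$. Split any $u\ne0$ into $\lceil|u|/d_k\rceil$ equal pieces. These lie in $\calv_\calx$ for large $k$, so \eqref{eq:priv} holds for $u$ with the exponent $\lceil|u|/d_k\rceil\,\ell(d_k)$, which tends to $\epsilon|u|$. This proves (iii).

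By \cite[Theorem~9]{EG18}, the planar Laplace function minimizes every increasing loss among the $\epsilon$-geo-indistinguishable noise functions on $\RR^2$. (This is also the case $a=0$ of Proposition~\ref{prop:affine} below.) With Lemma~\ref{lem:basic}(a), this shows that (iii) implies (i).

It remains to derive (ii) from (i). Let $P$ be uniformly optimal, let $f$ be its density, and let $M\in(0,\infty)$ be the essential supremum of $f$. Fix $\delta>0$ with $B_\delta\subseteq\calv_\calx$. Call a nonnegative measurable function \emph{admissible} if it satisfies \eqref{eq:privf} for all $u\in\calv_\calx$. Admissibility is preserved by translations, positive multiples, and pointwise maxima and minima. By normalizing, we see that every integrable admissible $g$ satisfies
\begin{equation}\label{eq:test}
\int_{B_t}g\le P(B_t)\int_{\RR^2}g\qquad\text{for all $t>0$.}
\end{equation}

\emph{Step 1: the shape of $f$ near the origin.}
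Applied to the translates of $f$, Inequality \eqref{eq:test} gives $P(B_t)\ge P(B_t+z)$ for all $z$. By the Lebesgue differentiation theorem, $\liminf_{t\to0}P(B_t)/(\pi t^2)\ge f(z)$ for almost every $z$. Hence
\begin{equation}\label{eq:peak}
\lim_{t\to0}\frac{P(B_t)}{\pi t^2}=M,
\end{equation}
and in particular $P(B_t)>0$ for all $t>0$.

Put $R(r)=Me^{-\lh(r)}$. For $h>0$, the function $R((|v|-h)_+)$ is admissible by Lemma~\ref{lem:basic}(b). Its minimum $g$ with $f$ is admissible and equals $f$ almost everywhere on $B_h$. So \eqref{eq:test} with $t=h$ gives $\int g\ge1$, which forces $g=f$ almost everywhere. Let $h\to0$ along a sequence. Since $\lh$ has at most countably many jumps, we obtain
\begin{equation}\label{eq:upper}
f(v)\le R(|v|)\qquad\text{for almost every $v$.}
\end{equation}
Together with \eqref{eq:peak}, this shows that $\lh(0+)=0$. Being nondecreasing and subadditive, $\lh$ is therefore continuous. Also $\ell(0+)=0$, because $\lh(d)\ge\ell(0+)$ for $d>0$.

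For small $u$ we have $\|f(\cdot+u)-f\|_\infty\le M(e^{\ell(|u|)}-1)$, which tends to $0$ with $u$. The mollifications of $f$ thus converge uniformly, and we may take $f$ to be continuous. Now \eqref{eq:privf} and \eqref{eq:upper} hold everywhere, and $f(0)=M$ by \eqref{eq:peak}. Splitting a segment into pieces gives
\begin{equation}\label{eq:local}
f(v')\ge e^{-\lh(|v-v'|)}f(v)\qquad\text{whenever $|v-v'|\le\delta$.}
\end{equation}
It follows that $f$ is positive everywhere and, using \eqref{eq:upper}, that $f(v)=R(|v|)$ on $B_\delta$.

\emph{Step 2: the slope of $\lh$ at zero is finite.}
For a vector $w$ let $f_w(v)=f(v+w)$. Since $f$ and $f_w$ have the same integral, we can define
\[
T(w)=\int_{\RR^2}(f_w-f)_+=\int_{\RR^2}(f-f_w)_+ .
\]
Applying \eqref{eq:test} to $\max(f,f_w)=f+(f_w-f)_+$ and to $\min(f,f_w)=f-(f-f_w)_+$ gives, for all $t>0$ and all $w$,
\begin{equation}\label{eq:sandwich}
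\int_{B_t}(f_w-f)_+\ \le\ P(B_t)\,T(w)\ \le\ \int_{B_t}(f-f_w)_+ .
\end{equation}
Take $t=\delta/2$ and $|w|\le\delta/2$. As $R$ is nonincreasing, the right-hand side is at most
\[
\pi\delta\int_0^{\delta/2}\bigl(R(r)-R(r+|w|)\bigr)\,dr\le\pi\delta M|w|.
\]
Thus $T(w)\le C|w|$ for $|w|\le\delta/2$, where $C=\pi\delta M/P(B_{\delta/2})$.

Next let $0<d\le\delta/6$, and use the left inequality of \eqref{eq:sandwich} with $|w|=3d$ and $t=4d$. The disk of radius $d$ around $-w$ lies in $B_{4d}$, and on this disk $f_w\ge R(d)$ and $f\le R(2d)$. Therefore
\[
\pi d^2\bigl(R(d)-R(2d)\bigr)\le16\pi d^2M\cdot3Cd,
\]
that is, $R(d)-R(2d)\le48MCd$. Summing over $d,d/2,d/4,\dots$ gives $M-R(2d)\le96MCd$. Hence the number $\epsilon=\liminf_{h\to0}\lh(h)/h$ is finite.

From $\lh(d)\le\lceil d/h\rceil\,\lh(h)$ we get $\lh(d)\le\epsilon d$ for all $d$. So $\lh$ is $\epsilon$-Lipschitz, and $\lh(h)/h\to\epsilon$ as $h\to0$. By \eqref{eq:local}, $\log f$ is $\epsilon$-Lipschitz on $\RR^2$. As $f$ is integrable, $\epsilon>0$.

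\emph{Step 3: the slope of $\log f$ is $\epsilon$ almost everywhere.}
By Rademacher's theorem, $f$ is differentiable almost everywhere, with $|\nabla f|\le\epsilon f$. In the left inequality of \eqref{eq:sandwich} put $w=h\theta$ for a unit vector $\theta$, divide by $h$, and let $h\to0$. Dominated convergence applies because $|f_w-f|\le(e^{\epsilon h}-1)f$, and gives
\[
\int_{B_t}(\theta\cdot\nabla f)_+\le P(B_t)\int_{\RR^2}(\theta\cdot\nabla f)_+ .
\]
Averaging over $\theta$, we obtain
\begin{equation}\label{eq:grad}
\int_{B_t}|\nabla f|\le P(B_t)\int_{\RR^2}|\nabla f|.
\end{equation}
For $t\le\delta$ the left-hand side equals
\[
-\int_0^tR'(r)\,2\pi r\,dr=2\pi\int_0^t\bigl(R(r)-R(t)\bigr)\,dr .
\]
This is $\epsilon M\pi t^2+o(t^2)$ as $t\to0$, since $R(r)=M(1-\epsilon r+o(r))$. By \eqref{eq:peak} and \eqref{eq:grad}, we conclude that $\int|\nabla f|\ge\epsilon=\int\epsilon f$. Consequently
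\begin{equation}\label{eq:eik}
|\nabla f|=\epsilon f\qquad\text{almost everywhere in $\RR^2$.}
\end{equation}

\emph{Step 4: the lower bound on $\ell$.}
Let $d_0$ be the supremum of those $d\ge0$ for which $\ell(x)\ge\epsilon x$ on $[0,d]$. If $d_0$ is finite, then by monotonicity this inequality holds on all of $[0,d_0]$, and so $\lh(d_0)=\epsilon d_0$.

Suppose that $d_0$ is smaller than the diameter of $\calx$. Let $U$ be the connected open set underlying $\calx$. The set $U-U$ is open and connected, and it contains $0$ and a vector longer than $d_0$. It therefore contains a neighborhood of a vector of length $d_0$. Thus there are $\eta>0$ and an open arc $E$ of unit vectors such that
\[
W=\{r\theta: d_0<r<d_0+\eta,\ \theta\in E\}\subseteq\calv_\calx .
\]
Take $r\theta\in W$ and split the segment from $0$ to $r\theta$ into finitely many pieces in any way. Along a piece of length $x\le d_0$, the function $\log f$ changes by at most $\epsilon x\le\ell(x)$. Along a piece of length $x>d_0$ it also changes by at most $\ell(x)$, since $x\theta\in W$. Hence $f(r\theta)\ge R(r)$, and with \eqref{eq:upper} we get $f(v)=R(|v|)$ on $W$.

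By \eqref{eq:eik}, $\lh'=\epsilon$ almost everywhere on $(d_0,d_0+\eta)$. As $\lh$ is Lipschitz, $\ell(r)\ge\lh(r)=\epsilon r$ on this interval, which contradicts the definition of $d_0$. We conclude that $\ell(|u|)\ge\epsilon|u|$ for all $u\in\calv_\calx$.

Finally, if $\ell(d)\ge\epsilon'd$ held for all small $d$ with some $\epsilon'>\epsilon$, the same would hold for $\lh$, contradicting $\lh(d)\le\epsilon d$. Thus $\liminf_{d\to0}\ell(d)/d=\epsilon$.
\end{proof}

Condition (ii) is easy to check. It fails on every region when $\ell$ has a jump at zero, and when $\ell$ is strictly concave. A $D$-restricted function satisfies it only if it imposes on the noise exactly the constraints of geo-indistinguishability. In all other cases a noise function must either be suboptimal for some loss or exceed the privacy budget. The next section bounds the excess that is needed.

\section{Dominating noise functions}\label{sec:dom}

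Fix a distinguishability function $\ell$ for which at least one noise distribution is $\ell$-private on $\RR^2$. For each disk around the origin, we record the largest probability that a private noise can give it. It is convenient to index the disks by their areas.

\begin{definition}[Envelope]
The envelope of $\ell$ is the function $\Phi:[0,\infty)\to[0,1]$ defined by
\[
\Phi(\pi t^2)=\sup\{P(B_t): P\text{ is $\ell$-private on }\RR^2\}.
\]
We write $G$ for the least concave function on $[0,\infty)$ that is at least $\Phi$.
\end{definition}

By Lemma~\ref{lem:basic}(a), $\Phi$ is $M_0$-Lipschitz. It vanishes at $0$ and tends to $1$ at infinity. Hence $\Phi(z)\le G(z)\le\min(M_0z,1)$, and $G$ increases continuously from $0$ to $1$. Its right derivative defines a nonincreasing radial
\[
R^*(r)=G'(\pi r^2).
\]
The corresponding noise distribution $P^*$ satisfies $P^*(B_t)=G(\pi t^2)$.

\subsection{Privacy of the dominating noise}

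Different values of $\Phi$ come from different noise distributions, so $P^*$ does not inherit a privacy guarantee directly. The link is the following observation. For $s<t$, the best noise for $B_s$ gives the annulus between $s$ and $t$ no more mass than the best noise for $B_t$ does. We can therefore pass from radius $s$ into the annulus using the privacy of the first noise, and from there to radius $t$ using the privacy of the second. These two moves account for the two terms in \eqref{eq:sharp}. Note that $\ls$ is again a distinguishability function and that $\ell\le\ls\le2\ell$.

\begin{theorem}[One noise function for all losses]\label{thm:dom}
Let $\ell$ be a distinguishability function that admits a private noise distribution on $\RR^2$. Then $P^*$ dominates every noise distribution that is $\ell$-private on $\RR^2$, and $P^*$ is $\ls$-private on $\RR^2$. In particular it is $2\ell$-private.
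\end{theorem}

\begin{proof}
Domination holds because $G\ge\Phi$. By Lemma~\ref{lem:basic}(b), replacing $\ell$ by $\lh$ leaves $\Phi$ unchanged and does not increase $\ls$. We may therefore assume that $\ell$ is finite.

The function $G$ is differentiable outside a countable set. Take $0<r<r'$ such that $G$ is differentiable at $\pi r^2$ and at $\pi r'^2$, and put $p=R^*(r)$ and $q=R^*(r')$. Since $q\le p$, it suffices by Lemma~\ref{lem:basic}(c) to prove
\begin{equation}\label{eq:goal}
p\le e^{\ls(r'-r)}q .
\end{equation}
We may assume that $p>q$.

\emph{Reduction to radii at which $G=\Phi$.}
Let $s\ge r$ be the largest radius such that $G$ is affine with slope $p$ on $[\pi r^2,\pi s^2]$. Let $t\le r'$ be the smallest radius such that $G$ is affine with slope $q$ on $[\pi t^2,\pi r'^2]$. Either interval may be a single point. Then $r\le s\le t\le r'$. The slope of $G$ is at least $p$ to the left of $\pi s^2$ and at most $q$ to the right of $\pi t^2$. By the choice of $s$ and $t$, the function $G$ is not affine in a neighborhood of either point.

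If $G(z)>\Phi(z)$ at some $z>0$, then $G$ is affine near $z$. Indeed, by continuity, replacing $G$ by its chord over a small interval around $z$ gives another concave majorant of $\Phi$, and this majorant is at most $G$. It follows that
\[
G(\pi s^2)=\Phi(\pi s^2)\qquad\text{and}\qquad G(\pi t^2)=\Phi(\pi t^2).
\]

\emph{Comparison of two nearly optimal noises.}
Fix $0<h<s$, and let
\[
\eta=h\cdot\min\bigl(1,\ \lambda(B_s\setminus B_{s-h}),\ \lambda(B_{t+h}\setminus B_t)\bigr).
\]
By Lemma~\ref{lem:basic}(c) there are noise distributions $P_1,P_2$, with continuous radials $R_1,R_2$ that satisfy \eqref{eq:rad} everywhere, such that
\[
P_1(B_s)\ge G(\pi s^2)-\eta,\qquad P_2(B_t)\ge G(\pi t^2)-\eta .
\]
If $s=t$ we take $P_1=P_2$. Both distributions are $\ell$-private, so $P_i(B_\rho)\le G(\pi\rho^2)$ for every $\rho$. Subtracting these inequalities gives
\begin{align}
P_1(B_s\setminus B_{s-h})&\ge p\,\lambda(B_s\setminus B_{s-h})-\eta,\label{eq:in}\\
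P_2(B_{t+h}\setminus B_t)&\le q\,\lambda(B_{t+h}\setminus B_t)+\eta,\label{eq:out}\\
P_1(B_t\setminus B_s)&\le G(\pi t^2)-G(\pi s^2)+\eta\le P_2(B_t\setminus B_s)+2\eta.\label{eq:mid}
\end{align}
By \eqref{eq:in} there is $x\in[s-h,s]$ with $R_1(x)\ge p-h$. By \eqref{eq:out} there is $y\in[t,t+h]$ with $R_2(y)\le q+h$.

If $s=t$, then \eqref{eq:rad} gives $p-h\le e^{\ell(2h)}(q+h)$. For small $h$ we have $\ell(2h)\le\ls(r'-r)$, and \eqref{eq:goal} follows as $h\to0$.

If $s<t$, then for every $\rho\in[s,t]$ Condition \eqref{eq:rad} gives
\[
R_1(\rho)\ge(p-h)\,e^{-\ell(\rho-s+h)},\qquad R_2(\rho)\le(q+h)\,e^{\ell(t-\rho+h)} .
\]
Insert these bounds in \eqref{eq:mid} and let $h\to0$. The function $\ell$ is bounded on bounded intervals and continuous outside a countable set, so dominated convergence yields
\[
p\int_s^te^{-\ell(\rho-s)}\rho\,d\rho\ \le\ q\int_s^te^{\ell(t-\rho)}\rho\,d\rho .
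\]
By \eqref{eq:sharp}, $\ell(t-\rho)\le\ls(t-s)-\ell(\rho-s)$. The integral on the right is therefore at most $e^{\ls(t-s)}$ times the integral on the left, which is positive. Since $t-s\le r'-r$, this proves \eqref{eq:goal}.
\end{proof}

For concave $\ell$ we have $\ls(d)=2\ell(d/2)$. For instance, $\ell(d)=\epsilon d^{\alpha}$ with $0<\alpha\le1$ gives $\ls=2^{1-\alpha}\ell$, so the overhead vanishes as $\ell$ approaches geo-indistinguishability.

Theorem~\ref{thm:dom} holds with $\RR^2$ replaced by any disk $\calx$. To see this, apply it after setting $\ell=\infty$ at the distances that do not occur in $\calx$. This does not change $\ls$ at the distances that do occur. It also holds for a $D$-restricted $\ell$ on any region that contains a closed disk of diameter $D$, since the constraints there are the same as on $\RR^2$.

\subsection{Affine distinguishability functions}

For the following family the dominating noise has a closed form, and the constant term of $\ls$ cannot be reduced at all. Let $\Lambda(t)=1-(1+\epsilon t)e^{-\epsilon t}$ be the probability of $B_t$ under the planar Laplace function.

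\begin{proposition}[Exact overhead for affine functions]\label{prop:affine}
Let $\epsilon>0$, and for $a\ge0$ let $\ell_a(d)=a+\epsilon d$ for $d>0$, so that $\ell_a^\sharp=\ell_{2a}$. The noise $P^*$ for $\ell_a$ has the radial
\[
R^*(r)=\frac{e^a\,R_\epsilon(r)}{\bigl(1+(e^a-1)\Lambda(r)\bigr)^2}.
\]
If a noise distribution is $\ell_{a'}$-private on $\RR^2$ and dominates all $\ell_a$-private ones, then $a'\ge2a$.
\end{proposition}

\begin{proof}
For $\ell_a$, Condition \eqref{eq:rad} gives $R(x)R_\epsilon(y)\le e^aR_\epsilon(x)R(y)$ whenever $x<y$. Let $0<s\le t$, multiply by $4\pi^2xy$, and integrate over $x<s$ and $y>t$. By Lemma~\ref{lem:basic}(c), every $\ell_a$-private $P$ satisfies
\begin{equation}\label{eq:odds}
\frac{P(B_s)}{\Lambda(s)}\le e^a\,\frac{1-P(B_t)}{1-\Lambda(t)} .
\end{equation}
For $s=t$, equality holds for the $\ell_a$-private noise obtained by multiplying the Laplace function by $e^a$ on $B_t$ and normalizing. Hence
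\[
\Phi(\pi t^2)=\frac{e^a\Lambda(t)}{1+(e^a-1)\Lambda(t)} .
\]
This is an increasing concave function of $\Lambda(t)$, which is a concave function of $\pi t^2$ because $R_\epsilon$ is decreasing. So $G=\Phi$, and differentiation gives $R^*$.

If $P$ dominates all $\ell_a$-private noises, the formula for $\Phi$ gives
\[
\liminf_{s\to0}\frac{P(B_s)}{\Lambda(s)}\ge e^a,\qquad\limsup_{t\to\infty}\frac{1-P(B_t)}{1-\Lambda(t)}\le e^{-a}.
\]
If $P$ is also $\ell_{a'}$-private, then \eqref{eq:odds} with $a'$ in place of $a$ yields $e^a\le e^{a'-a}$.
\end{proof}

For $a=0$ the noise $P^*$ is the planar Laplace function, and we recover its optimality on the plane.

\subsection{Comparison to non-symmetric mechanisms}

The guarantee of Theorem~\ref{thm:dom} extends to competitors whose noise depends on the location, if they are judged by their worst location.

\begin{corollary}[Worst-case loss of arbitrary mechanisms]\label{cor:nonsym}
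Let $\ell$ be as in Theorem~\ref{thm:dom}. For every mechanism $\calk$ that satisfies $\ell$-privacy on $\RR^2$ and every loss function $\loss$,
\[
\Psi(P^*,\loss)\le\sup_{i\in\RR^2}\mathbf E\,\loss(|\calk(i)-i|).
\]
\end{corollary}

\begin{proof}
Let $P_n$ be the distribution of $\calk(i)-i$ when $i$ is uniform on $B_n$. Fix $u$ with $\ell(|u|)<\infty$. Comparing the inputs $i$ and $i-u$ gives
\[
P_n(V)\le e^{\ell(|u|)}\Bigl(P_n(V+u)+\frac{\lambda((B_n-u)\setminus B_n)}{\lambda(B_n)}\Bigr)
\]
for all $V$, and the last fraction tends to $0$. By integrating nonnegative continuous functions of compact support, we see that every vague limit $Q$ of a subsequence of $(P_n)$ satisfies \eqref{eq:priv}. Such a $Q$ has mass at most $1$, so $Q(B_t)\le\Phi(\pi t^2)$. Every subsequence has a vaguely convergent subsequence and $B_t$ is compact, so $\limsup_nP_n(B_t)\le P^*(B_t)$ for every $t$.

Each set $\{r:\loss(r)>c\}$ is empty or a half-line, and $P^*$ has a density. Hence $\liminf_nP_n(\loss(|v|)>c)\ge P^*(\loss(|v|)>c)$. Integrating over $c$ with Fatou's lemma gives $\Psi(P^*,\loss)\le\liminf_n\Psi(P_n,\loss)$. Each $\Psi(P_n,\loss)$ is at most the supremum in the statement.
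\end{proof}

\section{A case study: $(D,\epsilon)$-location privacy}\label{sec:case}

Let $\ell(d)=\epsilon>0$ for $0<d\le D$ and $\ell(d)=\infty$ for $d>D$. We call a noise distribution \emph{$(D,\epsilon)$-private} if it is $\ell$-private on $\RR^2$. By Theorem~\ref{thm:dom}, one $(D,2\epsilon)$-private noise dominates all of these. We first make it explicit and then show that the factor two is needed. We choose the unit of distance so that $D=1$, and put $b=e^{-\epsilon}$.

\subsection{The dominating noise function}

For $0<\gamma\le1$, the \emph{staircase} distribution $S_\gamma$ \cite{SD13,GV16,KSW25} is the mixture of the uniform distributions on the disks $B_{j+\gamma}$, $j=0,1,\dots$, with weights proportional to $b^j(j+\gamma)^2$. Its radial is proportional to $b^{\lceil r-\gamma\rceil}$ for $r>0$, so it is $(1,\epsilon)$-private. The next proposition is an instance of staircase optimality in which the best step can be located exactly. We give a direct proof.

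\begin{proposition}[Envelope of $(1,\epsilon)$-location privacy]\label{prop:stair}
Let $t>0$, and let $\gamma\in(0,1]$ be such that $t-\gamma$ is an integer. Then
\[
\Phi(\pi t^2)=S_\gamma(B_t)=\frac{\sum_{j\ge0}b^j\min(j+\gamma,t)^2}{\sum_{j\ge0}b^j(j+\gamma)^2}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(c), it suffices to show $P(B_t)\le S_\gamma(B_t)$ when $P$ has a continuous radial $R$ satisfying \eqref{eq:rad}. For $x\in(0,1]$ let $A(x)$ be the maximum of $R$ on $[(t-1+x)_+,t]$. The function $A$ is positive and nonincreasing. For integers $j\ge0$, repeated use of \eqref{eq:rad} gives
\[
R(t+j+x)\ge b^{j+1}A(x),\qquad R(t-1-j+x)\le b^{-j}A(x),
\]
the latter whenever its argument is nonnegative. Define
\[
w_-(x)=\sum_{j\ge0}b^{-j}(t-1-j+x)_+,\qquad
w_+(x)=\sum_{j\ge0}b^{j+1}(t+j+x)=\frac{b}{1-b}\Bigl(t+x+\frac{b}{1-b}\Bigr).
\]
Each term of $w_-$ divided by $w_+$ is nondecreasing in $x$, and hence so is $w_-/w_+$. Therefore
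\[
\frac{P(B_t)}{1-P(B_t)}\le\frac{\int_0^1Aw_-}{\int_0^1Aw_+}\le\frac{\int_0^1w_-}{\int_0^1w_+}=\frac{S_\gamma(B_t)}{1-S_\gamma(B_t)},
\]
where the second step is Chebyshev's integral inequality with the weight $w_+$.
\end{proof}

The noise $P^*$ is obtained from this formula by taking the least concave majorant $G$. To sample it, draw an area $z$ with distribution function $G$ and return a vector of length $\sqrt{z/\pi}$ in a uniformly random direction.

\subsection{Lower bounds on the privacy budget}

\begin{theorem}[The factor two is necessary]\label{thm:lower}
Let $\epsilon\ge1$, and let $P$ be a $(D,\epsilon')$-private noise distribution.
\begin{enumerate}
\item[(a)] If $P$ dominates all $(D,\epsilon)$-private noise distributions, then $\epsilon'\ge2\epsilon-C$ for an absolute constant $C$.
\item[(b)] Let $0<\alpha<\beta$ and $K\ge1$. Suppose that for each of the losses $r^\alpha$ and $r^\beta$, the expected loss of $P$ is at most $K$ times that of every $(D,\epsilon)$-private noise distribution. Then
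\[
\epsilon'\ge\Bigl(\frac{2}{\alpha+2}+\frac{\beta}{\beta+2}\Bigr)\epsilon-\Bigl(1+\frac2\alpha\Bigr)\ln K-C_{\alpha,\beta},
\]
where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both claims are invariant under scaling, so let $D=1$. For real $k\ge0$ put $c_k=\sum_{j\ge1}e^{1-j}(j+1)^{k+2}$. In the mixture $S_\gamma$, the disk of index $j\ge1$ has radius at most $j+1$. Its weight is at most $b^j(j+1)^2/\gamma^2$, and $b^j\le e^{-\epsilon}e^{1-j}$ because $\epsilon\ge1$. Hence
\begin{equation}\label{eq:stair}
1-S_\gamma(B_\gamma)\le\frac{c_0e^{-\epsilon}}{\gamma^2},\qquad\Psi(S_\gamma,r^k)\le\gamma^k+\frac{c_ke^{-\epsilon}}{\gamma^2}.
\end{equation}

We next show that a high peak of $P$ forces a heavy tail. Suppose that $0<\gamma\le1/4$ and $P(B_\gamma)\ge1/2$. For every $u$ with $1/2\le|u|\le1$, the disk $B_\gamma+u$ has probability at least $e^{-\epsilon'}/2$ and lies in $\{|v|\ge1/4\}$. These vectors $u$ form a set of area $3\pi/4$, and a given $v$ belongs to $B_\gamma+u$ for a set of $u$ of area $\pi\gamma^2$. Integrating over $u$ gives
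\begin{equation}\label{eq:tail}
P(|v|\ge1/4)\ge\frac{3e^{-\epsilon'}}{8\gamma^2}.
\end{equation}

(a) Put $\gamma^2=2c_0e^{-\epsilon}$ and $C=2\ln(32c_0)$. If $\gamma>1/4$, then $2\epsilon<C$ and there is nothing to prove. Otherwise, since $P$ dominates $S_\gamma$, the first bound in \eqref{eq:stair} gives $P(B_\gamma)\ge1/2$. Since $P$ has a density and dominates $S_{1/4}$, the same bound gives $P(|v|\ge1/4)\le16c_0e^{-\epsilon}$. By \eqref{eq:tail},
\[
e^{\epsilon'}\ge\frac{3\,e^{2\epsilon}}{256\,c_0^2}\ge e^{2\epsilon-C}.
\]

(b) Let $m_k=\Psi(P,r^k)$. The second bound in \eqref{eq:stair}, with $\gamma=e^{-\epsilon/(k+2)}$, shows that
\begin{equation}\label{eq:mom}
m_k\le K(1+c_k)\,e^{-k\epsilon/(k+2)}\qquad\text{for $k=\alpha,\beta$.}
\end{equation}
Now put $\gamma=(2m_\alpha)^{1/\alpha}$, so that $P(B_\gamma)\ge1/2$ by Markov's inequality. If $\gamma\le1/4$, then \eqref{eq:tail} gives $m_\beta\gamma^2\ge\frac38\,4^{-\beta}e^{-\epsilon'}$. If $\gamma>1/4$, then $m_\beta\ge m_\alpha^{\beta/\alpha}$ gives $m_\beta\gamma^2\ge2^{-\beta/\alpha}4^{-\beta-2}$. In both cases
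\[
m_\beta\,m_\alpha^{2/\alpha}\ge c\,e^{-\epsilon'}
\]
for some $c>0$ that depends only on $\alpha$ and $\beta$. Inserting \eqref{eq:mom} and taking logarithms proves the claim.
\end{proof}

By part (a), no constant smaller than $2$ can replace the factor $2$ in Theorem~\ref{thm:dom}. Part (b) shows that this does not come from insisting on exact domination or on threshold losses. The coefficient of $\epsilon$ tends to $2$ as $\alpha\to0$ and $\beta\to\infty$, while a fixed factor $K$ affects only the additive term.

The conflict already appears between the mean error and the mean squared error, that is, for $\alpha=1$ and $\beta=2$. Serving both within a constant factor requires a budget of $7\epsilon/6-O(1)$. With the original budget $\epsilon$, every noise is suboptimal for one of the two by a factor $\Omega(e^{\epsilon/18})$.

\subsection{Differential privacy in other norms and dimensions}

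Fix a norm on $\RR^n$ and use it in place of the Euclidean norm, both in \eqref{eq:priv} and in the loss. A noise distribution is then $(D,\epsilon)$-private exactly when adding it makes every query of sensitivity at most $D$ in this norm $\epsilon$-differentially private.

\begin{corollary}[Additive noise for differential privacy]\label{cor:dp}
For every norm on $\RR^n$ and all $D,\epsilon>0$, one $(D,2\epsilon)$-private noise distribution dominates all $(D,\epsilon)$-private ones. Any $(D,\epsilon')$-private noise distribution that dominates them all has $\epsilon'\ge2\epsilon-C_n$, where $C_n$ depends only on $n$.
\end{corollary}

\begin{proof}
The ball $B_r$ has volume $\omega r^n$ for some $\omega>0$. In polar coordinates, the Lebesgue measure is the product of $n\omega r^{n-1}dr$ and a probability measure on the unit sphere of the norm. Lemma~\ref{lem:basic} holds if we average with respect to this measure in part (c). The proof of Theorem~\ref{thm:dom} then applies with $\omega r^n$ in place of $\pi r^2$ and $\rho^{n-1}d\rho$ in place of $\rho\,d\rho$.

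For the lower bound we may assume $\epsilon\ge1$, by taking $C_n\ge2$. The weights of $S_\gamma$ are now proportional to $b^j(j+\gamma)^n$. The first bound in \eqref{eq:stair} becomes $c_0e^{-\epsilon}/\gamma^n$ with $c_0=\sum_{j\ge1}e^{1-j}(j+1)^n$, and the right-hand side of \eqref{eq:tail} becomes $(1-2^{-n})e^{-\epsilon'}/(2\gamma^n)$. The proof of Theorem~\ref{thm:lower}(a) applies with $\gamma^n=2c_0e^{-\epsilon}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We asked whether the loss-independent optimality of planar Laplace noise extends to other instances of $\ell$-privacy. For nondecreasing $\ell$ that are finite near zero, and for connected open regions, it does not: a uniformly optimal noise exists only when the constraints are those of geo-indistinguishability. On the plane and on disks, the property is recovered by relaxing $\ell$ to $\ls\le2\ell$, and $(D,\epsilon)$-location privacy shows that the factor two is the best possible.

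Two questions remain. We showed that the relaxation is tight in the worst case and in the constant term for affine functions, but we did not determine the least sufficient factor for each individual $\ell$, for example for $\ell(d)=\epsilon d^\alpha$. Also, our construction relies on circular noise, and we do not know whether the factor two suffices on regions of arbitrary shape.

\end{document}
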